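# THE CAPACITY OF LEARNED COUNTSKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned CountSketch is one matrix, with a single non-zero entry per column, fitted to a whole training set. We determine how many rows it needs.

For any $N$ subspaces of dimension $d$, a deterministic greedy algorithm finds a $\pm1$ CountSketch that embeds all of them with distortion $\epsilon$ and has
$$O\!\left(\frac{d+\log N}{\epsilon^2}+\frac{d\sqrt N}{\epsilon}\right)$$
rows. The first term is the size of a dense Gaussian sketch. The second is the square root of the size of a classical CountSketch. Once $d\sqrt N\ge C\epsilon^{-4}$, the bound is optimal up to a constant, even among sketches with arbitrary real values.

A randomized version of the algorithm fits the training set equally well and keeps the classical guarantee on every other input. We give corresponding results for regression, low-rank approximation, and $k$-means.

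## 1 INTRODUCTION

CountSketch compresses a matrix by adding each of its rows, with a sign, into one of a few buckets. It is very cheap to apply, but random placement needs many buckets. Learned sketches aim to reduce this number by fitting the sketch to training inputs. Indyk et al. (2019) trained the values of the non-zero entries. In *A Framework for Learned CountSketch*, Liu et al. (2020) added a greedy stage that chooses their positions and signs. They proved that this stage improves the error by a constant factor on two input distributions. They restored worst-case guarantees by using a second, classical sketch.

Their framework raises a basic question. *Given an arbitrary training set, how small a CountSketch fits all of it, and can a greedy procedure find one?* The difficulty is that the training matrices disagree: two rows that can be merged harmlessly in one matrix may be essential and independent in another.

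For $N$ subspaces of dimension $d$, the previous bounds we know of are linear in $N$.

| Sketch with at most one non-zero per column | Rows |
|---|---|
| Classical CountSketch with a union bound | $O(Nd^2/\epsilon^2)$ |
| Row selection for the joint span (Batson et al., 2012) | $O(Nd/\epsilon^2)$ |
| This paper | $O((d+\log N)/\epsilon^2+d\sqrt N/\epsilon)$ |

**Our results.** We make no assumption about the training matrices.

- **An optimal greedy stage.** Placing columns one at a time with a suitable objective attains the bound above (Theorem 3.3). A matching lower bound holds even if the values are trained too (Theorem 5.1).
- **Worst-case guarantees from the same matrix.** The randomized version always fits the training set and obeys the classical second moment bound on all other inputs (Theorem 3.5). Its guarantee on a new input improves with closeness to the training set (Corollary 3.6).
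- **Three applications.** At constant accuracy, the optimal size for regression, low-rank approximation (LRA), and $k$-means is $\Theta(k\sqrt N)$ (Section 4 and Proposition 5.3).
- **The gain from learning positions.** At constant accuracy, random positions can require $\Omega(Nd^2)$ rows however the values are trained. Learned positions need only the square root of this (Remark 5.4).
- **The approximability of training.** At constant accuracy, the algorithm is within $O(\sqrt N)$ of the smallest sketch for each training set. Improving the exponent is NP-hard (Corollary 5.5).

**Related work.** CountSketch is due to Charikar et al. (2002). It embeds a fixed subspace with failure probability $\delta$ using $O(d^2/(\epsilon^2\delta))$ rows (Clarkson & Woodruff, 2013; Meng & Mahoney, 2013; Nelson & Nguyễn, 2013). This is tight for oblivious sketches with one non-zero per column (Li & Liu, 2022). With more non-zeros per column, oblivious sketches can reach the Gaussian size (Heidary, 2026).

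The closest work on learned positions is Li et al. (2023). Their guarantees assume that inputs have similar leverage scores or a known small set of heavy rows, and they also give important rows private buckets. Bartlett et al. (2022) and Sakaue & Oki (2023) bound the gap between training and test error, but not the training error that can be reached.

For coordinate subspaces, our problem is graph coloring. Our theorem then reduces to the classical fact that a graph with $e$ edges has chromatic number $O(\sqrt e)$. For general subspaces, collisions cannot be avoided and their combined spectral effect must be controlled.

For this we use the barrier of Batson et al. (2012), in the optimized form of Allen-Zhu et al. (2015). Charging a barrier in advance for future variance is inspired by Lehner's formula (Lehner, 1999) and its recent uses in matrix concentration and discrepancy; see, e.g., Bandeira et al. (2026). Exponential potentials for many constraints go back to Spencer (1977). Our main new step is an accounting across all training inputs: a column that cannot be merged releases enough potential to pay for a new bucket. The reductions in Section 4 follow Sarlós (2006) and Cohen et al. (2015).

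## 2 PRELIMINARIES

**Definition 2.1 (Sketches).** *A matrix is* one-sparse *if each column has at most one non-zero entry. It is a* CountSketch *if each column has exactly one, equal to $\pm1$. Its rows are called* buckets.

**Definition 2.2 (Embedding).** *$S$ is an* $\epsilon$-embedding *of a subspace if $\|Sx\|^2=(1\pm\epsilon)\|x\|^2$ for all $x$ in it. Equivalently, $\|U^\top DU\|\le\epsilon$, where $U$ is an orthonormal basis and $D=S^\top S-I$.*

**Definition 2.3 (State).** *Fix $m$* shared *buckets. A* state at time $i$ *assigns each of the columns $1,\dots,i$ either to a shared bucket, with a sign, or to a* private *bucket of its own.*

We treat the unplaced columns $i+1,\dots,n$ as private. Each state then defines $S$ and $D$, with $D=0$ at time $0$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $C,c$ for positive absolute constants. Rows are written as column vectors. For a matrix $A$ with $n$ rows, $V_A$ denotes the $m$ shared rows of $SA$. Thus
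$$V_A^\top V_A\preceq A^\top A+A^\top DA. \tag{2.1}$$
Making the next column private leaves $D$ unchanged. Placing it in shared bucket $h$ with sign $\sigma$ changes $A^\top DB$ by
$$\sigma\,(a\,c_h^\top+v_h\,b^\top). \tag{2.2}$$
Here $a,b$ are the corresponding rows of $A,B$, and $v_h,c_h$ are the $h$-th rows of $V_A,V_B$.

Running times count real arithmetic operations. We treat eigendecompositions and one-dimensional convex minimization as exact.

## 3 FRAMEWORK

We represent each requirement on the sketch by a *score* and combine the scores into one objective. All proofs are in the appendix.

### SKETCH OPTIMIZATION

**Definition 3.1 (Score family).** *A* score *is a real function of the state. Given a family of scores, a state is* safe *if all of them are at most $6$.*

*The family has* parameters $(\beta,\mu,\nu)$ *if every score is at most $4$ at time $0$, and the following holds for every score in every safe state before time $n$. Let $\Psi$ be its current value, let $\Psi'$ be its value after making the next column private, and put $g=\Psi-\Psi'$.*

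1. *We have $g\ge0$ and $\Psi'\ge-6$.*
2. *There are numbers $x_h\in\mathbb R$ and $y_h\ge0$, for $h\in[m]$, with $\sum_hx_h^2\le\nu g$ and $\sum_hy_h\le\mu g$.*
3. *Except for at most $\beta g$* forbidden *buckets, placing the column in shared bucket $h$ with sign $\sigma$ gives a value at most $\Psi'+\sigma x_h+y_h$.*

For a family of $K$ scores, put $L=\lceil\ln 2K\rceil$ and define
$$\phi(z)=\begin{cases}1/(5-z),&z\le5-1/L,\\ L\,e^{L(z-5)+1},&z>5-1/L,\end{cases}\qquad \kappa(z)=\frac1{\max\{5-z,\,1/L\}}.$$
The objective is $F=\sum_\Psi\phi(\Psi)$. The exponential part of $\phi$ keeps all the scores bounded. The reciprocal part avoids a logarithmic loss in the number of private buckets.

A shared bucket $h$ is *admissible* if, for every score, it is not forbidden and $\max\{|x_h|,y_h\}\le1/(4\kappa(\Psi'))$.

---

**Algorithm 1** PLACE-COLUMNS

**Require:** a family of $K$ scores; the number $m$ of shared buckets

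For $i=1,\dots,n$:

1. If fewer than $m/2$ shared buckets are admissible, give column $i$ a private bucket.
2. Otherwise choose an admissible bucket and a sign. In **greedy mode**, choose them to minimize $F$. In **random mode**, choose them uniformly and independently.
3. Let $\Phi=F+(2K/m)\,n_{\rm priv}$, where $n_{\rm priv}$ counts the buckets opened in step 1. If $\Phi>2K$, restart from time $0$.

---

**Theorem 3.2 (Placement).** *Suppose $K$ scores have parameters $(\beta,\mu,\nu)$ and*
$$m\ge10\mu+30\nu L+22\sqrt{K(\beta+\mu+\nu)}.$$
*Then Algorithm 1 ends in a safe state and uses at most $2m$ buckets. Greedy mode never restarts. Each run of random mode finishes with probability at least $1/2$.*

We now give the scores for a subspace with orthonormal basis $U\in\mathbb R^{n\times d}$ and rows $u_j$. Fix $0<\eta\le1/6$. At time $i$, let $R=\sum_{j>i}u_ju_j^\top$ and $H_\pm=R\pm U^\top DU/\eta$. The two *spectral scores* are
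$$\Psi_\pm=\min_{\lambda>\lambda_{\max}(H_\pm)}\left\{\lambda+\frac1d\operatorname{tr}\big[(I+R)(\lambda I-H_\pm)^{-1}\big]\right\}. \tag{3.1}$$
The unplaced mass $R$ appears twice. As it shrinks, each occurrence pays for one of the two terms in (2.2). Lemma A.2 shows that the parameters are of order $(d^2/\eta^2,\ d/\eta^2,\ 1/\eta^2)$, which gives our main theorem.

**Theorem 3.3 (One CountSketch for $N$ subspaces).** *Let $U_1,\dots,U_N$ be orthonormal bases of subspaces of $\mathbb R^n$ of dimension at most $d$. Let $\epsilon\in(0,1)$ and*
$$m\ge C\left(\frac{d+\log N}{\epsilon^2}+\frac{d\sqrt N}{\epsilon}\right).$$
*In either mode, Algorithm 1 outputs a CountSketch with at most $2m$ rows that is an $\epsilon$-embedding of all $N$ subspaces. It takes polynomial time, in expectation for random mode.*

**Remark 3.4.** If $d\ge\log(1/\epsilon)$, the bound stays $O(d/\epsilon^2)$ for all $N\le\epsilon^{-2}$. That many unrelated subspaces can share a sketch at a constant-factor cost over the worst-case size for one.

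### LEARNED SKETCH WITH WORST-CASE GUARANTEES

The classical guarantees of CountSketch follow from a second moment inequality. Random mode preserves this inequality up to a constant, so no second sketch is needed.

**Theorem 3.5 (Arbitrary inputs).** *Under the hypotheses of Theorem 3.2, the output of random mode satisfies, for all fixed $A,B$ with $n$ rows,*
$$\mathbb E\,\|A^\top S^\top SB-A^\top B\|_F^2\le\frac8m\|A\|_F^2\|B\|_F^2.$$

**Corollary 3.6 (Unseen subspaces).** *Let $S$ be produced by Theorem 3.3 in random mode. Let $U$ be any fixed orthonormal basis with at most $d$ columns, and put*
$$\rho=\min_t\|(I-U_tU_t^\top)U\|_F^2\in[0,d].$$
*Then $S$ is a $2\epsilon$-embedding of the span of $U$ with probability at least $1-32d\rho/(\epsilon^2m)$.*

At $\rho=0$ the sketch never fails. At $\rho=d$ we recover the classical failure probability $O(d^2/(\epsilon^2m))$.

## 4 INSTANTIATIONS

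Throughout this section, $\epsilon\in(0,1)$ and all input matrices have $n$ rows. Each sketch is found by Algorithm 1 in either mode.

### 4.1 LEAST-SQUARES REGRESSION

Given $A$ and $Y$, the sketched solution of $\min_X\|AX-Y\|_F^2$ is $(SA)^\dagger SY$.

**Theorem 4.1 (Regression).** *For any $N$ instances with $\operatorname{rank}(A)\le k$, one CountSketch with*
$$O\!\left(\frac{k+\log N}{\epsilon}+\sqrt{N\left(k^2+\frac k\epsilon\right)}\right) \tag{4.1}$$
*rows gives a $(1+\epsilon)$-approximate solution to all of them.*

The classical analysis with a union bound gives $O(N(k^2+k/\epsilon))$ rows. So (4.1) is again the Gaussian size plus the square root of the classical size.

### 4.2 LOW-RANK APPROXIMATION

Let $A_k$ be a best rank-$k$ approximation of $A$. The sketched solution is the best approximation of rank at most $k$ whose rows lie in the row space of $SA$.

**Theorem 4.2 (LRA).** *For any $N$ matrices, one CountSketch of size (4.1) gives each matrix $A$ a solution of squared error at most $(1+\epsilon)\|A-A_k\|_F^2$.*

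Both problems also have guarantees on new inputs. Define the *subspace of an instance* as the column space of $A$ for regression, and of $A_k$ for LRA.

**Corollary 4.3 (Unseen instances).** *Apply Theorem 3.3 in random mode, with distortion $1/4$, to the subspaces of $N$ training instances. Suppose*
$$m\ge C\big(k\sqrt N+(k\rho+k/\epsilon)/\delta\big).$$
*Then any fixed instance within distance $\rho$ of the training set, as measured in Corollary 3.6, is solved to a factor $1+\epsilon$ with probability at least $1-\delta$.*

### 4.3 $k$-MEANS CLUSTERING

Here the data points are the columns of $A$, so $S$ merges features. The cost of a partition is the sum of squared distances from the points to their cluster means.

**Theorem 4.4 ($k$-means).** *For any $N$ point sets, one CountSketch with $O((k+\log N)/\epsilon^2+k\sqrt N/\epsilon)$ rows preserves, within $1\pm\epsilon$, the cost of every partition of every set into at most $k$ clusters.*

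## 5 OPTIMALITY

The lower bounds allow arbitrary real values. They therefore also cover sketches trained by gradient descent.

**Theorem 5.1 (Lower bound).** *Let $d\ge2$, $0<\epsilon\le1/4$, and $d\sqrt N\ge C\epsilon^{-4}$. There are $N$ subspaces of dimension at most $d$ for which every common one-sparse $\epsilon$-embedding has*
$$\Omega\big(d/\epsilon^2+d\sqrt N/\epsilon\big)$$
*rows.*

**Remark 5.2.** In this range $\log N=O((d\sqrt N)^{3/4})=O(\epsilon d\sqrt N)$, so Theorems 3.3 and 5.1 match. Some restriction on the range is necessary. By Carathéodory's theorem, $Nd^2$ reweighted coordinates give distortion zero.

**Proposition 5.3 (The three applications).** *For $k\ge2$ and $\epsilon\le1/4$, each of the guarantees in Theorems 4.1, 4.2 and 4.4 can require $\Omega(k\sqrt N)$ rows of a one-sparse sketch.*

We do not claim that the dependence on $\epsilon$ in Section 4 is optimal.

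**Remark 5.4 (Positions must be learned).** Take $N$ coordinate subspaces on disjoint sets of $d\ge2$ coordinates. One collision inside a set destroys its rank, whatever the values are. Independent uniform positions in $m$ buckets avoid all such collisions with probability at most $\exp(-Nd(d-1)/(2m))$. Training only the values therefore needs $\Omega(Nd^2)$ rows. On the same example, row selection needs $Nd$ rows.

**Corollary 5.5 (Approximability).** *Consider minimizing the number of rows of a common one-sparse $1/2$-embedding of $N$ given subspaces. Algorithm 1 is an $O(\sqrt N)$-approximation. For every fixed $\gamma\in(0,1/2)$, approximation within $N^{1/2-\gamma}$ is NP-hard.*

## A APPENDIX

### A.1 CORRESPONDING TO SECTION 3: THE FRAMEWORK

**Lemma A.1.** *The function $\phi$ is positive, increasing and convex, with $\phi(4)=1$, $\phi(6)>2K$ and $\kappa^2\le\phi'$. If $y\ge0$ and $\max\{|x|,y\}\le1/(4\kappa(z))$, then for a uniform sign $\sigma$,*
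$$\mathbb E\,\phi(z+\sigma x+y)\le\phi(z)+\phi'(z)(5y+15Lx^2).$$

*Proof:* The two branches have the same value and derivative at their junction. Direct calculation gives $\phi'=\kappa\phi$ and $\kappa\le\phi$, and $0\le\phi''\le2\kappa\phi'$ away from the junction. The first claims follow.

The function $1/\kappa$ is 1-Lipschitz. Hence, for $|s|\le1/(2\kappa(z))$, we have $\kappa(z+s)\le2\kappa(z)$. Integrating $(\ln\phi')'\le2\kappa$ gives $\phi'(z+s)\le e^2\phi'(z)$. So $\phi''(z+s)\le30\kappa(z)\phi'(z)$, and
$$\phi(z+s)\le\phi(z)+\phi'(z)\big(s+15\kappa(z)s^2\big).$$
Put $s=\sigma x+y$ and average over $\sigma$. Finally use $15\kappa(z)y^2\le4y$ and $\kappa\le L$. $\square$

*Proof of* **Theorem 3.2.** Initially $\Phi\le K$. Whenever $\Phi\le2K$, the state is safe by Lemma A.1, and $n_{\rm priv}\le m$. Consider one step from such a state.

Let $F'$ be the objective after making the next column private, and put $G=\sum\phi'(\Psi')g$, summed over all scores. Convexity gives $F'\le F-G$.

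Fix a score and write $\kappa=\kappa(\Psi')$. Since $\Psi'\ge-6$, we have $\kappa\ge1/11$. The number of buckets this score makes inadmissible is at most
$$(\beta+16\kappa^2\nu+4\kappa\mu)\,g\le121(\beta+\mu+\nu)\,\kappa^2g\le\Gamma\,\phi'(\Psi')\,g,$$
where $\Gamma=121(\beta+\mu+\nu)$. Thus at most $\Gamma G$ buckets are inadmissible in total.

**Case 1: fewer than $m/2$ buckets are admissible.** Then $G>m/(2\Gamma)\ge2K/m$, because $m^2\ge4K\Gamma$. The decrease in $F$ pays for the private bucket, and $\Phi$ does not increase.

**Case 2: at least $m/2$ buckets are admissible.** Choose a uniform admissible bucket and a uniform sign. By Lemma A.1, the expected new objective is at most
$$F'+\frac2m(5\mu+15L\nu)\,G\le F'+G\le F.$$

So $\Phi$ never increases in greedy mode. In random mode it is a non-negative supermartingale until it first exceeds $2K$. By the maximal inequality, it exceeds $2K$ with probability at most $1/2$. $\square$

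We will use the following inequality, valid for $X\succ0$ and symmetric $M$:
$$X^{-1}\succeq2M-MXM. \tag{A.1}$$
It is the expansion of $(X^{-1}-M)X(X^{-1}-M)\succeq0$.

**Lemma A.2 (Spectral scores).** *The pair (3.1) has parameters $(64d^2/\eta^2,\ 24d/\eta^2,\ 8/\eta^2)$. In a safe state, $\|U^\top DU\|\le6\eta$ and $V_U^\top V_U\preceq2I$.*

*Proof:* At time $0$ we have $R=I$ and $D=0$, so both scores equal $1+2\sqrt2<4$.

In every state, $\Psi_\pm\ge\lambda_{\max}(\pm U^\top DU)/\eta$. In a safe state this gives $\|U^\top DU\|\le6\eta\le1$, and then (2.1) gives
$$\sum_hv_hv_h^\top=V_U^\top V_U\preceq2I. \tag{A.2}$$
It also gives $\Psi'_\pm\ge-6$, since a private placement leaves $D$ unchanged.

Fix one of the two scores, and let $u$ be the next row of $U$. Let $H$, $W=I+R$ and the minimizer $\lambda$ refer to the state **after** the column is made private. The minimizer exists because the expression in (3.1) diverges at both ends of its domain. Put
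$$M=(\lambda I-H)^{-1},\qquad\omega=\tfrac1dMWM,\qquad a=u^\top Mu,\qquad w=u^\top\omega u.$$
Optimality of $\lambda$ gives $\operatorname{tr}\omega=1$. Since $W\succeq I$, it follows that $\operatorname{tr}M^2\le d$, and hence $\operatorname{tr}M\le d$.

**The gain.** We claim that
$$g\ge w\qquad\text{and}\qquad g\ge\frac a{2d}. \tag{A.3}$$
The score before the step is the minimum of
$$f(\xi)=\lambda+\xi+\tfrac1d\operatorname{tr}\big[(W+uu^\top)X_\xi^{-1}\big],\qquad X_\xi=M^{-1}+\xi I-uu^\top,$$
over all $\xi$ with $X_\xi\succ0$. Dropping $uu^\top$ from the weight and applying (A.1) gives
$$f(\xi)\ge\lambda+\xi+\tfrac1d\operatorname{tr}(WM)-\xi\operatorname{tr}\omega+w=\Psi'+w.$$

For the second bound, note that $I+\xi M\succ0$ and $X_\xi^{-1}\succeq M_\xi:=M(I+\xi M)^{-1}$. Also,
$$\xi=\tfrac1d\operatorname{tr}(\xi WM^2),\qquad \xi M^2-M+M_\xi=\xi^2M^2M_\xi\succeq0.$$
Using $W\succeq I\succeq uu^\top$, we obtain
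$$f(\xi)-\Psi'\ \ge\ \tfrac1d\operatorname{tr}(W\xi^2M^2M_\xi)+\tfrac1du^\top M_\xi u\ \ge\ \tfrac1du^\top(I+\xi^2M^2)M_\xi u\ \ge\ \frac a{2d}.$$
The last step uses $(1+s^2)/(1+s)\ge1/2$ for $s>-1$. This proves (A.3).

**The cost of sharing.** By (2.2), choosing bucket $h$ and sign $\sigma$ replaces $H$ by $H+\sigma\Delta_h$, where $\Delta_h=\pm(uv_h^\top+v_hu^\top)/\eta$. Put $Y_h=M^{1/2}\Delta_hM^{1/2}$, and forbid $h$ if $\|Y_h\|>1/2$. By (A.2) and (A.3),
$$\sum_h\|Y_h\|^2\le\frac{4a}{\eta^2}\sum_hv_h^\top Mv_h\le\frac{8ad}{\eta^2}\le\frac{16d^2g}{\eta^2}.$$
So at most $64d^2g/\eta^2$ buckets are forbidden.

For any other bucket, the same $\lambda$ remains feasible in (3.1), and $(I-\sigma Y_h)^{-1}\preceq I+\sigma Y_h+2Y_h^2$. The new score is therefore at most $\Psi'+\sigma x_h+y_h$, where
$$x_h=\operatorname{tr}(\omega\Delta_h)=\pm\frac2\eta u^\top\omega v_h,\qquad y_h=2\operatorname{tr}(\omega\Delta_hM\Delta_h).$$
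Since $\omega^2\preceq\omega$, (A.2) gives $\sum_hx_h^2\le8w/\eta^2\le8g/\eta^2$. Finally,
$$\Delta_hM\Delta_h\preceq\frac2{\eta^2}\big[(v_h^\top Mv_h)\,uu^\top+a\,v_hv_h^\top\big],$$
so
$$\sum_hy_h\le\frac8{\eta^2}(w\operatorname{tr}M+a\operatorname{tr}\omega)\le\frac{24dg}{\eta^2}.\qquad\square$$

*Proof of* **Theorem 3.3.** Use the two spectral scores of each subspace, with its own dimension and with $\eta=\epsilon/6$. Apply Theorem 3.2 with $K=2N$ and the parameters of Lemma A.2. The final state is safe, so $\|U_t^\top DU_t\|\le\epsilon$ for every $t$. All quantities used by the algorithm are explicit in the proof of Lemma A.2. Each column takes polynomially many operations on matrices of order at most $d$. $\square$

*Proof of* **Theorem 3.5.** Consider a single run. If it is abandoned, leave its remaining columns private. Given the past, each increment of $A^\top DB$ is either zero or has the form (2.2). In the latter case the sign is uniform and each bucket has probability at most $2/m$.

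Thus $A^\top DB$ is a martingale. The conditional second moment of its $i$-th increment is at most
$$\frac4m\big(\|a_i\|^2\|V_B\|_F^2+\|b_i\|^2\|V_A\|_F^2\big).$$
The uniform signs also give $\mathbb E\|V_A\|_F^2\le\sum_{j<i}\|a_j\|^2$ before step $i$, and likewise for $B$. Summing over $i$ gives $\mathbb E\|A^\top DB\|_F^2\le(4/m)\|A\|_F^2\|B\|_F^2$.

The output is distributed as one run conditioned on an event of probability at least $1/2$. This at most doubles the bound. $\square$

*Proof of* **Corollary 3.6.** Take the minimizing $t$, and put $X=U_tU_t^\top U$ and $Z=U-X$. Then
$$U^\top DU=X^\top DX+(X^\top DZ+Z^\top DU).$$
The first term has norm at most $\epsilon$. By Theorem 3.5, the bracket has expected squared Frobenius norm at most $32d\rho/m$. Apply Markov's inequality. $\square$

### A.2 CORRESPONDING TO SECTION 4: THE INSTANTIATIONS

We need two more kinds of score. In both lemmas, $B$ has rows $b_j$ and $\|B\|_F\le1$, and $i$ is the time.

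**Lemma A.3 (Norm scores).** *For $0<\eta\le1/6$, the pair $\pm\operatorname{tr}(B^\top DB)/\eta+\sum_{j>i}\|b_j\|^2$ has parameters $(0,0,8/\eta^2)$. In a safe state, $|\operatorname{tr}(B^\top DB)|\le6\eta$ and $\|V_B\|_F^2\le2$.*

*Proof:* The initial values are at most $1$. The claims about safe states, including $\Psi'\ge-6$, follow from the definition and (2.1). If $b$ is the next row, then $g=\|b\|^2$. By (2.2) we may take $x_h=\pm2\langle b,c_h\rangle/\eta$ and $y_h=0$. Then $\sum_hx_h^2\le8g/\eta^2$. $\square$

**Lemma A.4 (Product score).** *Let $U$ have rows $u_j$, with $\|U\|\le1$ and $\|U\|_F^2\le k$. Put $Z=U^\top DB$ and $Q=(2I-\sum_{j>i}u_ju_j^\top)^{-1}$. For $\eta>0$, define*
$$\Psi=\frac{\operatorname{tr}(Z^\top QZ)}{\eta^2}+\sum_{j>i}\left(\frac{\|u_j\|^2}k+\|b_j\|^2\right).$$
*Then $\Psi\le6$ implies $\|Z\|_F^2\le12\eta^2$.*

*Suppose $\Psi$ belongs to a family whose safe states satisfy $\|V_U\|^2\le\tau$, $\|V_U\|_F^2\le2k$ and $\|V_B\|_F^2\le2$, where $\tau\ge1$. Then $\Psi$ meets Definition 3.1 with parameters $(0,\ 4k/\eta^2,\ 112\tau/\eta^2)$.*

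*Proof:* We have $I/2\preceq Q\preceq I$, which gives the first claim. The score is non-negative and initially at most $2$.

Let $u,b$ be the next rows, and let $Q$ refer to the time after the step. By (A.1), its previous value satisfies $(Q^{-1}-uu^\top)^{-1}\succeq Q+Quu^\top Q$. Hence
$$g\ge\frac{\|Z^\top Qu\|^2}{\eta^2}+\frac{\|u\|^2}k+\|b\|^2.$$
Put $\Delta_h=uc_h^\top+v_hb^\top$. A shared placement gives exactly $\Psi'+\sigma x_h+y_h$, where
$$x_h=\frac2{\eta^2}\big(u^\top QZc_h+v_h^\top QZb\big),\qquad y_h=\frac{\operatorname{tr}(\Delta_h^\top Q\Delta_h)}{\eta^2}.$$
The assumptions give
$$\sum_hx_h^2\le\frac8{\eta^4}\big(2\|Z^\top Qu\|^2+12\tau\eta^2\|b\|^2\big)\le\frac{112\tau g}{\eta^2}$$
and
$$\sum_hy_h\le\frac4{\eta^2}\big(\|u\|^2+k\|b\|^2\big)\le\frac{4kg}{\eta^2}.\qquad\square$$

*Proof of* **Theorem 4.1.** Fix an instance. Let $U$ be an orthonormal basis of the column space of $A$, and let $B=(I-UU^\top)Y$. If $\|U^\top DU\|\le1/2$, the normal equations and $U^\top B=0$ show that the sketched solution has cost
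$$\|B\|_F^2+\|(I+U^\top DU)^{-1}U^\top DB\|_F^2\le\|B\|_F^2+4\|U^\top DB\|_F^2. \tag{A.4}$$
Rescale so that $\|B\|_F=1$, unless $B=0$. Use five scores:

- the spectral scores of $U$, with $\eta=1/12$;
- the norm scores of $B$, with $\eta=1/6$;
- the product score of $(U,B)$, with $\eta^2=\epsilon/48$.

The first four supply the hypotheses of Lemma A.4 with $\tau=2$. In a safe state, (A.4) is at most $(1+\epsilon)\|B\|_F^2$.

Over all instances there are $5N$ scores, with $\beta=O(k^2)$, $\mu=O(k/\epsilon)$ and $\nu=O(1/\epsilon)$. Apply Theorem 3.2. $\square$

*Proof of* **Theorem 4.2.** Let $U$ be an orthonormal basis of the column space of $A_k$. Apply Theorem 4.1 to the problems $\min_X\|UX-A\|_F^2$, whose optimum is $\|A-A_k\|_F^2$. The matrix $U(SU)^\dagger SA$ has rank at most $k$, and its rows lie in the row space of $SA$. $\square$

*Proof of* **Corollary 4.3.** Define $U$ and $B$ for the new instance as in the last two proofs. By Corollary 3.6, $\|U^\top DU\|>1/2$ with probability $O(k\rho/m)$. By Theorem 3.5, $4\|U^\top DB\|_F^2>\epsilon\|B\|_F^2$ with probability $O(k/(\epsilon m))$. Outside these events, apply (A.4). $\square$

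*Proof of* **Theorem 4.4.** The cost of a partition is $\|AP\|_F^2$, where $P=I-\Pi$ and $\Pi$ projects onto the span of the cluster indicator vectors. The rank of $\Pi$ is at most $k$.

Write $A=T+B$ with $T=A_{2k}$, and let $U$ be an orthonormal basis of the column space of $T$. If $A=A_k$, the spectral scores of $U$ suffice. Otherwise rescale so that $\|A-A_k\|_F=1$. Then
$$\|B\|_F\le1,\qquad\|B\|^2\le1/k,\qquad\|AP\|_F^2\ge\max\{1,\|TP\|_F^2\}.$$

With $\eta=\epsilon/24$, use the spectral scores of $U$, the norm scores of $B$, and the product scores of $(U,B)$ and $(\sqrt kB,B)$. Lemma A.4 applies to the first product with $2k$ in place of $k$ and $\tau=2$. For the second product, safety gives $\sqrt k\|B^\top DB\|_F\le4\eta$. So (2.1) allows $\tau=1+4\eta\sqrt k$.

In a safe state, the error in the cost is
$$\begin{aligned}|\operatorname{tr}(PA^\top DAP)|&\le\|U^\top DU\|\,\|TP\|_F^2+2\|TP\|_F\|U^\top DB\|_F\\&\quad+|\operatorname{tr}(B^\top DB)|+\sqrt k\,\|B^\top DB\|_F\\&\le(6+8+6+4)\,\eta\,\|AP\|_F^2=\epsilon\|AP\|_F^2.\end{aligned}$$

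There are at most $6N$ scores, with $\beta=O(k^2/\epsilon^2)$, $\mu=O(k/\epsilon^2)$ and $\nu=O(\epsilon^{-2}+\sqrt k/\epsilon)$. Apply Theorem 3.2, and use $\sqrt k\log(2N)=O(k\sqrt N)$. $\square$

### A.3 CORRESPONDING TO SECTION 5: OPTIMALITY

**Lemma A.5.** *Let $d\ge2$, $\epsilon\le1/4$, $N\ge\epsilon^{-2}$ and $d\sqrt N\ge2\epsilon^{-3}$. Then some $N$ subspaces of dimension at most $d$ require $\Omega(d\sqrt N/\epsilon)$ rows.*

*Proof:* Put
$$a=\lfloor d/2\rfloor,\qquad r=\lfloor1/(4\epsilon^2)\rfloor,\qquad q=\lfloor\sqrt{N/(4r)}\rfloor,\qquad n=aqr.$$
The hypotheses give $q\ge1$, $aq\ge r$ and $n=\Omega(d\sqrt N/\epsilon)$.

Divide $[n]$ into $qr$ intervals of length $a$, called *pieces*. Also divide it into $aq$ intervals of length $r$, called *blocks*. Group the blocks into $q$ *bundles* of $a$ blocks each. Take the following subspaces.

1. For each pair of pieces $I,I'$, possibly equal, that meet a common block, take the span of $\{e_i:i\in I\cup I'\}$.
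2. For each piece $I$ and bundle $J$, take the span of $\{e_i:i\in I\}\cup\{\mathbf 1_T:T\in J\}$.

Since $r\le aq$, there are at most $qr(q+1)$ subspaces of the first kind. There are $q^2r$ of the second. The total is at most $N$, and each has dimension at most $d$.

Let $S$ be a one-sparse $\epsilon$-embedding of all of them, and let $s_i$ be its entry in column $i$. Then $s_i^2\ge3/4$. Orthogonal vectors $x,y$ in a common subspace satisfy $|\langle Sx,Sy\rangle|\le\epsilon\|x\|\|y\|$. So the subspaces of the first kind force the coordinates of each block into distinct buckets.

Suppose $i$ shares a bucket with a coordinate $j$ of another block $T$. Then $j$ is the only such coordinate in $T$. A subspace of the second kind gives
$$\tfrac34\le|s_is_j|=|\langle Se_i,S\mathbf 1_T\rangle|\le\epsilon\sqrt r\le\tfrac12,$$
a contradiction. So all $n$ coordinates use distinct buckets. $\square$

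**Lemma A.6.** *If $\epsilon\le1/4$ and $d\ge C\epsilon^{-3}$, then some single $d$-dimensional subspace requires $\Omega(d/\epsilon^2)$ rows.*

*Proof:* Let $n=\lfloor cd/\epsilon^2\rfloor$ for a small constant $c$. If $n<8d$, the trivial lower bound $d$ suffices. So assume $8d\le n\le d^{5/3}$, where the upper bound comes from the hypothesis. Taking $C$ large makes $d$ large.

Let $A$ be an $n\times d$ standard Gaussian matrix, and put $s=\lceil d^{5/6}\rceil$. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p\pm(\sqrt q+t)$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take a union bound over at most $n^s=e^{o(d)}$ sets of rows. With probability at least $1/2$, we get
$$\|A\|\le3\sqrt n,\qquad\|A^\top x\|\ge\|x\|\ \text{ for all $s$-sparse }x. \tag{A.5}$$

**Discretization.** Assume (A.5). Suppose a one-sparse $S$ with at most $n/2$ rows is an $\epsilon$-embedding of the column space of $A$. Then $\|A^\top DA\|\le9\epsilon n$ and $\|SA\|\le5\sqrt n$.

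Let $S_1$ consist of the rows of $S$ with at most $s$ non-zeros. There are at most $n/s\le d^{5/6}$ other rows. Let $Y$ be their product with $A$. The entries of $Y$ are at most $5\sqrt n$ in magnitude, and by (A.5) so are those of $S_1$.

Round these entries to multiples of $n^{-10}$. This changes $A^\top S_1^\top S_1A+Y^\top Y$ by at most $1\le\epsilon n$ in norm. The rounded pair therefore satisfies
$$\|A^\top(S_1^\top S_1-I)A+Y^\top Y\|\le10\epsilon n. \tag{A.6}$$
There are $n^{O(n+d^{11/6})}=e^{o(d^2)}$ possible rounded pairs. It suffices to show that each fixed pair satisfies (A.6) with probability $e^{-\Omega(d^2)}$.

**A fixed pair.** Choose a subspace of $\ker S_1$ of dimension $n'=\lfloor n/2\rfloor$. Let $A_0$ be the $n'\times d$ Gaussian matrix of the coordinates of $A$ in this subspace. Condition on the orthogonal component of $A$. The matrix in (A.6) is then a fixed matrix minus $A_0^\top A_0$.

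Let $p=\lfloor d/2\rfloor$, and let $A_1,A_2$ consist of two disjoint sets of $p$ columns of $A_0$. Inequality (A.6) confines $A_1^\top A_2$ to a Frobenius ball of radius $10\epsilon n\sqrt p$ in dimension $p^2$. This ball has volume at most $(200\pi e\,\epsilon^2n^2/p)^{p^2/2}$.

Given $A_1$, the density of $A_1^\top A_2$ is at most $(2\pi)^{-p^2/2}\det(A_1^\top A_1)^{-p/2}$. By Gram–Schmidt, the determinant is a product of independent variables $\chi^2_j$, for $n'-p<j\le n'$. Each satisfies
$$\mathbb E(\chi_j^2)^{-p/2}\le\big(\mathbb E(\chi_j^2)^{-p}\big)^{1/2}\le(j-2p)^{-p/2}\le(n/4)^{-p/2}.$$
So (A.6) has probability at most $(400e\,\epsilon^2n/p)^{p^2/2}$. For small $c$, this is at most $e^{-p^2}$.

Hence some $A$ of full column rank satisfies (A.5) and admits no such $S$. $\square$

*Proof of* **Theorem 5.1.** If $N\ge\epsilon^{-2}$, the term $d\sqrt N/\epsilon$ dominates and Lemma A.5 applies. Otherwise $d/\epsilon^2$ dominates and $d\ge C\epsilon^{-3}$, so Lemma A.6 applies. Repeat subspaces if needed to obtain exactly $N$. $\square$

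*Proof of* **Proposition 5.3.** Take $\lfloor\sqrt N\rfloor+1$ disjoint sets of $\lfloor k/2\rfloor$ coordinates. For each pair of sets, let $A$ have as its columns the $e_i$ with $i$ in their union. This gives at most $N$ matrices.

For LRA, and for regression with $Y=A$, the optimum is zero. So $SA$ must have full column rank.

For $k$-means, add the origin to the point set. There are then at most $k+1$ points, so the partition costs include half of each squared pairwise distance. Preserving these gives $\|Se_i\|^2\ge1-\epsilon$ and $|\langle Se_i,Se_j\rangle|\le2\epsilon<1-\epsilon$ for $i\ne j$.

In each case, all $\Omega(k\sqrt N)$ coordinates need distinct buckets. $\square$

*Proof of* **Corollary 5.5.** Let $d$ be the largest dimension of a given subspace. The optimum is at least $d$, and Theorem 3.3 uses $O(d\sqrt N)$ rows.

For hardness, take an $n$-vertex graph without isolated vertices. Use the subspace $\operatorname{span}(e_i,e_j)$ for each edge $ij$. The buckets of any common $1/2$-embedding form a proper coloring, and every proper coloring gives an exact embedding. So the optimum is the chromatic number.

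For every fixed $\gamma>0$, approximating the chromatic number within $n^{1-2\gamma}$ is NP-hard (Zuckerman, 2007). Since $N\le n^2$, the claim follows. $\square$
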